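# Learning Multi-step Ambiguity Sets of Lipschitz Dynamical Environments with Near-optimal Finite-sample Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a valid Wasserstein ambiguity set can be for the state of a stochastic system $N\ge2$ steps ahead. The system has Lipschitz dynamics on $\mathbb R^n$ and additive i.i.d. subGaussian disturbances of unknown law. It is observed for $T$ steps of one closed-loop trajectory. First, for known dynamics, we construct a ball that is valid for every disturbance law with a given subGaussian bound. If the law happens to have a bounded density and the dynamics do not collapse volume, the radius is $T^{-\min\{2N/n,\,1/2\}}$ up to logarithmic factors, for fixed $n$ and $N$. We prove that this exponent cannot be improved at any such environment. The optimal rate therefore improves with the horizon, and the dimension leaves the exponent once $N\ge n/4$. Second, we extend the construction to dynamics that depend linearly on an unknown constant parameter, at the cost of an additive, observable prediction-error term. A team of differential-drive robots illustrates the rates.

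## I. Introduction

Distributionally robust planning relies on a set of distributions that contains, with high confidence, the law of a future state [2]. A planner looks several steps ahead, while its data often consist of one past trajectory. We ask how small such a set can be, and how the answer depends on the horizon.

Li, Fooladivanda and Martínez [1] construct one-step Wasserstein balls online from residuals, for known and for linearly parameterized dynamics. They formulate the finite-horizon problem in a remark. Their radius contains the term $T^{-1/\max\{n,2\}}$ of the empirical measure [3]. For $n\ge3$, the one-step rate $T^{-1/n}$ is minimax even among bounded densities [4].

Existing multi-step constructions center a ball at sampled trajectories [5]–[7], or propagate a ball through the dynamics [8]–[10]. A ball centered at $T$ atoms needs a radius of order $T^{-1/n}$ to contain a bounded density on $\mathbb R^n$, so methods that start from such a ball inherit this rate. Known independence among the disturbance components gives faster rates [11]. Such independence is assumed in [1], but we do not assume it.

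Several statistical ideas are related to our approach. The density of a sum of independent variables can often be estimated at the rate $T^{-1/2}$ [12], [13], and recombining samples is an established device in prediction and simulation [14], [15]. These results concern estimation. An ambiguity set must also certify its own error, including when the regularity behind a fast rate is absent. We follow the principle of Robins and van der Vaart [16], who estimate the error of a center on fresh data. The closest results treat a directly sampled law, which corresponds to $N=1$. They are the multiscale Wasserstein tests of [18], with rate $T^{-2/n}$ in high dimension, and the adaptive Wasserstein confidence sets of [17].

*Statement of Contributions:* We consider Lipschitz dynamics with additive i.i.d. subGaussian disturbances, and a fixed horizon $N\ge2$. We construct a ball for the $N$-step law that is valid without further assumptions. When the disturbance has a bounded density and the dynamics do not collapse volume, its radius is $T^{-a_N}$ up to logarithms, where
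$$a_N:=\min\{2N/n,\ 1/2\}.$$
We show that no valid set has a better exponent at any such environment. For $n\ge4N$, the exponent is twice the limit $N/n$ that applies to balls centered at all $T^N$ recombinations of the residuals. We then allow an unknown constant parameter in the dynamics, which adds its prediction error to the radius.

The main new tool is a certificate that counts collisions among strongly dependent recombined trajectories and is valid for every disturbance law. Its proof uses a pruning argument similar in spirit to the deletion method [19].

*Notation.* We write $|\cdot|$ for the maximum norm on states and inputs, and $d_W$ for the associated 1-Wasserstein metric. Finitely supported measures are treated as vectors, with norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The image of $\nu$ under $g$ is $g_\#\nu$, and $x_+:=\max\{x,0\}$.

## II. Problem Statement

Consider the environment
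$$x_{k+1}=f(k,x_k,d_k)+w_k,\qquad x_k\in\mathbb R^n,\quad d_k\in\mathbb R^{n_d},\quad k\in\mathbb Z. \tag{1}$$
At time $t$ we have observed the transitions with $k\in\mathcal T:=\{t-T,\dots,t-1\}$. States and inputs are adapted to a filtration $(\mathcal F_k)$, so the inputs may come from any causal feedback.

**Assumption II.1 (SubGaussian disturbances).** Each $w_k$ is independent of $\mathcal F_k$ and has the same unknown law $\mathbb W$. For a known $\sigma$, this law belongs to
$$\mathcal W_\sigma:=\{\mathbb W:\ \mathbb E w=0,\ \ \mathbb E\exp(\|w\|_2^2/\sigma^2)<2\}.$$

After $\sigma$ is multiplied by $2\sqrt n$, this class contains the subGaussian laws of [1]. It also allows dependent components.

**Assumption II.2 (Lipschitz dynamics).** For a known $L$, we have $|f(k,x,d)-f(k,x',d')|\le L(|x-x'|+|d-d'|)$.

A *query* $q=(x,u_1,\dots,u_N)$ consists of a state and an input plan. Put $f_j:=f(t+j-1,\cdot,\cdot)$, and let $\mathbb P_q$ be the law of $X_N$, where
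$$X_0=x,\qquad X_j=f_j(X_{j-1},u_j)+w'_j,\qquad w'_j\ \text{i.i.d. with law }\mathbb W. \tag{2}$$
Given $\beta\in(0,1)$, we seek data-driven sets $\mathcal P_q$ such that
$$\operatorname{Prob}\big(\mathbb P_q\in\mathcal P_q\ \text{ for all }|q|\le T\big)\ge1-\beta\qquad\text{for every }\mathbb W\in\mathcal W_\sigma. \tag{3}$$
The guarantee is simultaneous in $q$. Within its range, one may take $x=x_t$ and choose the plan from the data. Then $\mathbb P_q$ is the conditional law of $x_{t+N}$ under that plan.

We call an environment *regular* if, for some finite $B$ and $J$:

1. $\mathbb W$ has a density bounded by $B$.
2. $\operatorname{vol}\{x:f(k,x,d)\in O\}\le J\operatorname{vol}(O)$ for all $k,d$ and all Borel sets $O$.

The learner does not know $B$ or $J$, or whether the environment is regular.

**Example II.1 (Regular environments).** Finite mixtures of full-dimensional Gaussian and uniform laws satisfy the first condition. An Euler step $x+s\,g(k,x,d)$ satisfies the second if $s$ times the Lipschitz constant of $g$ in $x$ is less than one.

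## III. Characterization of Multi-step Distributions under Perfect Information

Fix $N\ge2$. Let $\Gamma$ be the set of integer powers of two in $[T^{-1/2},1]$. The construction uses a map $\hat f$, residuals $r_k$ and a resolution $\gamma\in\Gamma$. In this section $f$ is known, and we take
$$\hat f=f,\qquad r_k=x_{k+1}-f(k,x_k,d_k)=w_k,\qquad\gamma=\min\Gamma.$$

Take three consecutive parts $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of $\mathcal T$, each of length $\lfloor T/3\rfloor$. The first is reserved for Section IV. Let $K$ be the least odd integer with
$$2N\,T^{3(n+Nn_d)+2}\,e^{-K/8}\le\beta/2,$$
so that $K=O(\ln T)$. We assume $T\ge6NK$ throughout. From $\mathcal T_3$, form $K$ disjoint *rounds*, each consisting of $2N$ consecutive *blocks* of length $m:=\lfloor T/(6NK)\rfloor$.

**Finite model.** Put $R:=\lceil\sigma\sqrt{n\ln T}\rceil+2$ and $\mathcal Z:=\gamma\mathbb Z^n\cap[-R,R]^n$. For $v\in\mathbb R^n$ with coordinatewise projection $\bar v$ onto $[-R,R]^n$, define the probability vector
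$$\pi_v(z):=\prod_{i=1}^n\big(1-|\bar v_i-z_i|/\gamma\big)_+,\qquad z\in\mathcal Z.$$
The *histogram* of a set of times is the average of $\pi_{r_k}$ over that set. With $[\cdot]$ denoting rounding to $\gamma\mathbb Z^n$, define
$$y_0=[x],\qquad y_j=G_j(y_{j-1})+z_j,\qquad G_j(y):=\big[\hat f_j(y,[u_j])\big],\qquad z_j\in\mathcal Z. \tag{4}$$
Write $\Psi(z_1,\dots,z_N):=y_N$, and let $\mathcal Y_j$ be the set of possible values of $y_j$.

**Center.** Let $g_1(z):=z$ and $g_2(z):=G_2(G_1(y_0)+z)$, and define
$$\|\nu\|_*:=\max_{g\in\{g_1,g_2\}}\ \sup_{\xi\in\mathbb R^n}\Big|\sum_{z\in\mathcal Z}e^{\mathrm i\xi^\top g(z)}\nu(z)\Big|.$$
Let $\hat\mu_0$ be the histogram of $\mathcal T_2$. Minimizing over probability vectors on $\mathcal Z$, set
$$\check\mu\in\arg\min_\nu\Big\{\gamma^{-n}\|\nu\|_\infty+\sqrt T\,\|\nu-\hat\mu_0\|_*\Big\},\qquad\hat{\mathbb P}_q:=\Psi_\#\check\mu^{\otimes N}. \tag{5}$$

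**Radius.** Let $H$ be the least power of two exceeding the diameter of $\mathcal Y_N$. Enclose $\mathcal Y_N$ in a half-open cube of side $H$. At level $\ell$, divide the cube into $M=2^{n\ell}$ cells of side $h_\ell=2^{-\ell}H$. Let $\ell^\star$ be the last level with $M\le m^{2N}$ and $h_\ell\ge\gamma$.

Fix a level $\ell\le\ell^\star$, and let $\varphi(z)$ be the cell containing $\Psi(z)$. On $\mathbb R^M$ use the inner product $\langle u,v\rangle:=Mu^\top v$. Its norm satisfies $\|u\|_1\le\|u\|\le M\|u\|_\infty$. Put
$$Q:=\varphi_\#\check\mu^{\otimes N},\qquad b:=M\|Q\|_\infty,\qquad\rho:=M^{1/(4N)}m^{-1/2},\qquad\Theta_j:=\rho^2(m\rho)^{2j}.$$
Note that $b\ge1$, $m^{-1/2}\le\rho\le1$ and $M=m^{2N}\rho^{4N}\le\Theta_N$.

For a round with block histograms $\hat\mu_1,\dots,\hat\mu_{2N}$, let
$$\tilde P:=\varphi_\#(\hat\mu_1\otimes\dots\otimes\hat\mu_N),\qquad\tilde P':=\varphi_\#(\hat\mu_{N+1}\otimes\dots\otimes\hat\mu_{2N}).$$
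For $S\subset\{1,\dots,N\}$ and $z_S\in\mathcal Z^S$, the suffix $(\cdot|z_S)$ means that the factors in positions $S$ are replaced by point masses at $z_S$. With $S$ ranging over nonempty proper subsets, define
$$U:=\langle\tilde P-Q,\tilde P'-Q\rangle,\qquad V_S:=\max_{z_S}\big\langle\tilde P(\cdot|z_S),\tilde P'(\cdot|z_S)\big\rangle,\qquad\eta:=\rho^2+\sum_S\frac{V_S}{\Theta_{|S|}}.$$
The certificate of the round, with $C_N:=2^{3N+7}$, is
$$\tau:=\begin{cases}\|\tilde P-Q\|_1+C_N\rho,&m\rho^3<1,\\[2pt] C_N\sqrt{U_++b\eta},&m\rho^3\ge1.\end{cases} \tag{6}$$

The statistic $U$ counts collisions among $m^{2N}$ pairs of trajectories, so it can be informative for up to $m^{2N}$ cells. These pairs come from only $2Nm$ samples. For an irregular law, rare events may carry the mean of $U$, and $U$ alone may understate the error. The statistics $V_S$ detect this situation by counting collisions between trajectories that share some disturbances.

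**Lemma III.1 (Distribution-free certificate).** *Let $\varphi:\mathcal Z^N\to\{1,\dots,M\}$ be any fixed map with $M\le m^{2N}$, and let $Q$ be any fixed probability vector. Suppose the residuals of a round are i.i.d. with an arbitrary law. Put $\mu:=\mathbb E\pi_{r_k}$ and $P:=\varphi_\#\mu^{\otimes N}$. Then*
$$\operatorname{Prob}(\|P-Q\|_1\le\tau)\ge3/4.$$

Let $\bar\tau_\ell$ be the median of (6) over the $K$ rounds. With $\Lambda:=\sum_{j=0}^NL^j$ and $c_0:=\Lambda(L+3+2\sigma)$, set
$$\hat\epsilon_q:=c_0\gamma+h_{\ell^\star}+\sum_{\ell=1}^{\ell^\star}h_\ell\bar\tau_\ell,\qquad\mathcal P_q:=\{\mathbb P:d_W(\mathbb P,\hat{\mathbb P}_q)\le\hat\epsilon_q\}. \tag{7}$$

**Theorem III.1 (Multi-step ambiguity set).** *Let $f$ be known, let $N\ge2$, and let Assumptions II.1 and II.2 hold. Then the sets (7) satisfy (3). If the environment is also regular, then with probability at least $1-1/T$, for all $|q|\le T$,*
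$$\hat\epsilon_q\le C(\ln T)^C\,T^{-a_N},\qquad d_W(\mathbb P_q,\hat{\mathbb P}_q)\le C(\ln T)^C\,T^{-1/2}.$$
*The constant $C$ depends only on $n,n_d,N,\sigma,L,\beta,B,J$.*

The converse holds at each individual environment and for sets of any shape.

**Theorem III.2 (Optimality of the exponent).** *Fix $N\ge1$, $\beta<1/2$, a time $t$, a query $q$, a known $f$ satisfying Assumption II.2, and a law $\mathbb W_0\in\mathcal W_\sigma$ with bounded density. Suppose the first state of the window and the inputs are generated by a causal rule that does not depend on $\mathbb W$.*

*For every $\upsilon>0$ there is $c>0$ such that the following holds for all large $T$. If a data-driven set $\mathcal P_q$ contains $\mathbb P_q$ with probability at least $1-\beta$ under every $\mathbb W\in\mathcal W_\sigma$, then*
$$\operatorname{Prob}_{\mathbb W_0}\big(\operatorname{diam}_{d_W}\mathcal P_q\ge c\,T^{-a_N}\big)\ge1-2\beta-\upsilon.$$

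**Remark III.1 (Estimation and certification).** At a regular environment, the center has error $T^{-1/2}$ up to logarithms from $N=2$ onward, in every dimension. When $n>4N$, no valid procedure can certify that accuracy. This remains true if validity is required only for laws with bounded densities, provided the bound is unknown.

**Remark III.2 (Role of regularity).** For $n>4$, neither regularity condition can simply be removed from the radius bound. A lower bound of order $T^{-2/n}$ holds at every fixed horizon if $f\equiv0$ and $\mathbb W_0$ has a bounded density. It also holds if $f(k,x,d)=x$ and $\mathbb W_0=\frac12\delta_0+\frac12\mathbb W_1$, where $\mathbb W_1\in\mathcal W_\sigma$ has a bounded density.

The Appendix contains all proofs, including those of the two remarks.

## IV. Characterization of Multi-step Distributions in a Parameterized Family

We now suppose that $f$ is unknown and lies in a predictor class of the kind used in [1].

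**Assumption IV.1 (Predictor class).** There are known maps $f^{(0)},\dots,f^{(p)}$ and an unknown $\alpha^\star\in\mathbb R^p$ such that
$$f=f^{(0)}+F\alpha^\star,\qquad F:=[\,f^{(1)}\ \cdots\ f^{(p)}\,].$$
The vector $\alpha^\star$ is constant over the window and the horizon.

Write $F_k:=F(k,x_k,d_k)$, $r_k(\alpha):=x_{k+1}-f^{(0)}(k,x_k,d_k)-F_k\alpha$, and $A:=\sum_{k\in\mathcal T_1}F_k^\top F_k$. If $A\succeq I$, let $\hat\alpha$ be the least-squares estimate on $\mathcal T_1$. Put $\hat f:=f^{(0)}+F\hat\alpha$ and
$$\mathcal C:=\Big\{\alpha:(\alpha-\hat\alpha)^\top A(\alpha-\hat\alpha)\le4\sigma^2\big(\ln\det(I+A)+2\ln(2/\beta)\big)\Big\}. \tag{8}$$
The prediction error at a point is
$$\operatorname{err}(k,x,d):=\max_{\alpha\in\mathcal C}|F(k,x,d)(\alpha-\hat\alpha)|.$$
Let $\zeta_q$ be the supremum of $\operatorname{err}$ over two sets of triples:

- the observed triples $(k,x_k,d_k)$ with $k\in\mathcal T_2\cup\mathcal T_3$;
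- the triples $(t+j-1,y_{j-1},u'_j)$, $1\le j\le N$, along all sequences with $|(y_0,u'_1,\dots,u'_N)-q|\le1$ and $|y_j-\hat f_j(y_{j-1},u'_j)|\le R+1$.

Set $\zeta_q=\infty$ if $A\not\succeq I$. The number $\zeta_q$ is a function of the data.

**Online Procedure.** At time $t$, given a query $q$:

1. Compute $\hat\alpha$, $\mathcal C$ and $\zeta_q$. If $\zeta_q>1$, return the set of all distributions.
2. Take the least $\gamma\in\Gamma$ with $\gamma\ge\zeta_q$, and form the model (4).
3. Compute the center (5) from the residuals $r_k(\hat\alpha)$.
4. At each level, compute the median of (6) from the residuals $r_k(\alpha)$. Let $\bar\tau_\ell$ be its maximum over $\alpha\in\mathcal C$.
5. Return the ball (7).

**Theorem IV.1 (Adaptive multi-step ambiguity set).** *Let $N\ge2$, and let Assumptions II.1, II.2 and IV.1 hold. Then the procedure satisfies (3). If the environment is also regular, then with probability at least $1-\beta/2-1/T$, for all $|q|\le T$ with $\zeta_q\le1$,*
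$$\hat\epsilon_q\le C(\ln T)^C\big(T^{-a_N}+\zeta_q\big),\qquad d_W(\mathbb P_q,\hat{\mathbb P}_q)\le C(\ln T)^C\big(T^{-1/2}+\zeta_q\big).$$
*The constant $C$ depends only on $n,n_d,p,N,\sigma,L,\beta,B,J$.*

**Remark IV.1 (Cost of unknown dynamics).** Validity requires neither stability nor excitation. If $F$ is bounded and $A\succeq cTI$ for a constant $c>0$, then (8) gives $\zeta_q=O(\sqrt{\ln T/T})$. The exponent then matches Theorem III.2, which holds even for known $f$.

## V. Illustration

We evaluate the rates analytically for four copies of the differential-drive robot of [1], with headings lifted to $\mathbb R$. Each robot obeys
$$\begin{aligned}x_1^+&=x_1+c_1(v_l+v_r+\alpha_1)\cos x_3+w_1,\\ x_2^+&=x_2+c_1(v_l+v_r+\alpha_1)\sin x_3+w_2,\\ x_3^+&=x_3-c_2(v_l-v_r+\alpha_2)+w_3.\end{aligned}$$
The constants $c_1,c_2>0$ are known, and the wheel speeds $v_l,v_r$ are saturated. Each robot has constant unknown road parameters $\alpha_1,\alpha_2$ with a known bound. The twelve disturbance components satisfy Assumption II.1 and have a bounded joint density. They may be dependent, for instance through a common wind.

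For fixed inputs, the dynamics are a shear followed by a translation, so $J=1$. The matrix $F^\top F$ is constant, diagonal and positive definite. Remark IV.1 therefore applies under every feedback, and the radii compare as follows.

| Ambiguity set | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|
| Center with $T$ atoms, at best | $T^{-1/12}$ | $T^{-1/12}$ | $T^{-1/12}$ |
| Center with $T^N$ atoms, at best | $T^{-1/6}$ | $T^{-1/4}$ | $T^{-1/3}$ |
| Theorem IV.1, up to logarithms | $T^{-1/3}$ | $T^{-1/2}$ | $T^{-1/2}$ |

The first two rows follow from inequality (17) in the Appendix.

## VI. Conclusions

Among ambiguity sets valid for all laws in $\mathcal W_\sigma$, the optimal radius at a regular Lipschitz environment is $T^{-\min\{2N/n,1/2\}}$ up to logarithms, for each fixed $N\ge2$. Learning a constant parameter does not change this exponent when the predictors are bounded and persistently exciting.

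The result concerns the law of the state at a given future time, and does not extend to the joint law of the path. The constants, logarithmic factors and computational cost of our construction grow rapidly with $n$ and $N$. Finding a practical algorithm with the same exponent remains open.

## Appendix

Known $f$ is the special case of Section IV with $\hat\alpha=\alpha^\star$, $\mathcal C=\{\alpha^\star\}$ and $\zeta_q=0$. We treat both cases together.

A *model* is a pair $(\gamma,[q])$ with $\gamma\in\Gamma$ and $|q|\le T$. Once $\mathcal T_1$ is observed, it determines (4). We have $|\Gamma|\le T$ and $\ell^\star\le2NT$, and each coordinate of $[q]$ takes at most $T^3$ values. Hence there are at most $2NT^{3(n+Nn_d)+2}$ pairs of a model and a level $\ell\ge1$.

A model is *admissible* if $\operatorname{err}(t+j-1,y,[u_j])\le\gamma$ for all $j$ and all $y\in\mathcal Y_{j-1}$. This property depends only on $\mathcal T_1$, and every model selected by the procedure has it. We write $\mu^e:=\mathbb E\pi_{w+e}$ and $\mu:=\mu^0$.

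We begin with three auxiliary lemmas.

**Lemma A.1 (Properties of the finite model).** *Suppose $\alpha^\star\in\mathcal C$ and the model is admissible.*

*(a) $d_W(\mathbb P_q,\Psi_\#\mu^{\otimes N})\le c_0\gamma$.*

*(b) $|\Psi(z)-\Psi(z')|\le\Lambda(\max_j|z_j-z'_j|+3\gamma)$, and every $\mathcal Y_j$ has diameter at most $\Lambda(2R+3)$.*

*(c) In a regular environment, $G_j$ is at most $D$-to-one on $\mathcal Y_{j-1}$, where $D:=J(L+3)^n$. Moreover, $\|\mu^e\|_\infty\le(B+2)\gamma^n$ whenever $|e|\le2\gamma$.*

*Proof.* Admissibility and rounding give
$$|G_j(y)-f_j(y,[u_j])|\le3\gamma/2,\qquad y\in\mathcal Y_{j-1}. \tag{9}$$
Markov's inequality gives $\operatorname{Prob}(|w|>R-2)\le2T^{-n}\le2\gamma^{2n}$.

For (a), draw $z_j$ from $\pi_{w'_j}$. Since $\mathbb E\|w\|_2^2\le\sigma^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E|w'_j-z_j|\le\gamma+\mathbb E(|w|-R)_+\le(1+2\sigma)\gamma.$$
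Comparing (2) with (4),
$$\mathbb E|X_j-y_j|\le L\,\mathbb E|X_{j-1}-y_{j-1}|+(L/2+5/2+2\sigma)\gamma.$$
Together with $|X_0-y_0|\le\gamma/2$, this proves (a).

Part (b) follows by iterating $|G_j(y)-G_j(y')|\le L|y-y'|+3\gamma$.

For (c), suppose $G_j(y)=v$. By (9), the map $f_j(\cdot,[u_j])$ sends the open cube of side $\gamma$ centered at $y$ into the cube of side $(L+3)\gamma$ centered at $v$. The former cubes are disjoint, so there are at most $D$ such points $y$. Finally, the unclipped function $v\mapsto\prod_i(1-|v_i-z_i|/\gamma)_+$ has integral $\gamma^n$. Thus $\mu^e(z)\le B\gamma^n+\operatorname{Prob}(|w|>R-2)$. ∎

For the next lemma, let $\varphi:\mathcal Z^r\to\{1,\dots,M\}$ and $E\subset\mathcal Z^r$ be fixed. Put $P_E:=\varphi_\#(\mathbf 1_E\,\mu^{\otimes r})$. Define $\tilde P_E$ and $\tilde P'_E$ in the same way from two independent groups of $r$ block histograms of i.i.d. residuals. The notation $P_E(\cdot|z_S)$ again means that factors are replaced by point masses. These vectors are not normalized.

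**Lemma A.2 (Lower tail of a collision count).** *Suppose $M\|P_E(\cdot|z_S)\|_\infty\le\theta_S$ for all nonempty $S\subset\{1,\dots,r\}$ and all $z_S$. Put $\kappa:=\sum_{S\ne\emptyset}m^{-|S|}\sqrt{\theta_S}$. For every fixed $Q\in\mathbb R^M$ and $\chi\ge1$, with probability at least $1-1/\chi$,*
$$\|P_E-Q\|^2\le4\langle\tilde P_E-Q,\tilde P'_E-Q\rangle+8\chi\kappa\|Q\|+16\chi^2\kappa^2.$$

*Proof.* Every probability vector satisfies $\pi\pi^\top\preceq\operatorname{diag}\pi$. Therefore
$$\mathbb E\,\hat\mu_j\hat\mu_j^\top\preceq\mu\mu^\top+m^{-1}\operatorname{diag}\mu.$$
Kronecker products preserve the order of positive semidefinite matrices. Take the product over $j$, and apply the linear map $\nu\mapsto\varphi_\#(\mathbf 1_E\nu)$. The covariance $\Sigma$ of $\tilde P_E$ then satisfies
$$\Sigma\preceq\sum_{S\ne\emptyset}m^{-|S|}\Sigma_S,\qquad\Sigma_S:=\mathbb E\big[P_E(\cdot|z_S)P_E(\cdot|z_S)^\top\big], \tag{10}$$
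where $z_S\sim\mu^{\otimes S}$.

Let $z'_S$ be an independent copy of $z_S$. The variable $\langle P_E(\cdot|z_S),P_E(\cdot|z'_S)\rangle$ lies in $[0,\theta_S]$ and has mean $\|P_E\|^2$. Its second moment equals $M^2\|\Sigma_S\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Consequently,
$$s:=M\|\Sigma\|_F\le\kappa\|P_E\|.$$

Put $v:=P_E-Q$ and $U_E:=\langle\tilde P_E-Q,\tilde P'_E-Q\rangle$. Then $\mathbb EU_E=\|v\|^2$, and
$$\operatorname{Var}U_E=M^2\big(2v^\top\Sigma v+\|\Sigma\|_F^2\big)\le2s\|v\|^2+s^2.$$
By Chebyshev's inequality, with probability at least $1-1/\chi$,
$$U_E\ge\|v\|^2-\sqrt{2\chi s}\,\|v\|-\sqrt\chi\,s\ge\tfrac12\|v\|^2-2\chi s.$$
To conclude, substitute $s\le\kappa(\|v\|+\|Q\|)$ and use $4\chi\kappa\|v\|\le\frac12\|v\|^2+8\chi^2\kappa^2$. ∎

From now on, $X\lesssim Y$ means $X\le C(\ln T)^CY$, with $C$ as in Theorem IV.1. A bound holds *with high probability* if, for each fixed $c$, it holds with probability at least $1-T^{-c}$ after $C$ is enlarged. Such bounds survive a union over polynomially many events.

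Suppose the environment is regular, and let $e_k$ be $\mathcal F_k$-measurable with $|e_k|\le2\gamma$. For block $j$, let $\hat\mu_j$ and $\bar\mu_j$ be the averages of $\pi_{w_k+e_k}$ and $\mu^{e_k}$. Put $\Delta_j:=\hat\mu_j-\bar\mu_j$.

For $\psi:\mathcal Z^r\to\mathbb R$, write $\psi(\nu_1,\dots,\nu_r)$ for its integral against $\nu_1\otimes\dots\otimes\nu_r$. Let $\lambda$ be $\gamma^n$ times counting measure on $\mathcal Z$, so that $\lambda(\mathcal Z)\lesssim1$. Call $\psi$ *flat* if
$$\|\psi\|_\infty\lesssim M\qquad\text{and}\qquad\int|\psi|\,\lambda(dz_j)\lesssim1$$
for every $j$, uniformly in the other variables.

**Lemma A.3 (Recombined martingale sums).** *Let $\psi$ be flat and fixed before $\mathcal T_3$, with $2\le r\le2N$ and $M\le m^{2N}$. Label $r$ distinct blocks in chronological order. The following hold with high probability.*

*(a) $|\psi(\hat\mu_1,\dots,\hat\mu_r)|\lesssim1+M/m^r$.*

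*(b) If $M\le m^r$, then $|\psi(\Delta_1,\dots,\Delta_r)|\lesssim1/m+\sqrt{M/m^r}$.*

*(c) Suppose $\nu_j=\Delta_j$ in exactly $s$ positions, with $1\le s<r$, and $\nu_j=\bar\mu_j$ in the others. Let $\psi_{\mathbf e}$ be $\psi$ integrated in the latter positions against $\mu^{\mathbf e_j}$, where $|\mathbf e_j|\le2\gamma$. Then*
$$|\psi(\nu_1,\dots,\nu_r)|\lesssim m^{-s/2}\Big(\sup_{\mathbf e}\|\psi_{\mathbf e}\|_\infty+1/T\Big)\lesssim m^{-s/2}.$$

*Proof.* We use Freedman's inequality [21]. If martingale differences are bounded by $c$ in absolute value, and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2vu}+cu$ in absolute value with probability at most $2e^{-u}$.

Let $\phi:\mathcal Z\to\mathbb R$ be known at the start of block $j$. By Jensen's inequality and Lemma A.1(c), the conditional variance of $\int\phi\,d\pi_{w_k+e_k}$ is at most $(B+2)\int\phi^2d\lambda$. Hence, with high probability,
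$$\Big|\int\phi\,d\Delta_j\Big|\lesssim\frac{\|\phi\|_{L^2(\lambda)}}{\sqrt m}+\frac{\|\phi\|_\infty}{m}\lesssim\frac{\|\phi\|_\infty}{\sqrt m}. \tag{11}$$

We integrate the variables in chronological order. At each step we apply (11) to all of the polynomially many values of the remaining variables. Since $\|\hat\mu_j\|_1$ and $\|\Delta_j\|_1$ are at most 2, the one-variable $L^1(\lambda)$ bounds are preserved. Integration against $\Delta_j$ thus changes a supremum bound $a$ into $\sqrt{a/m}+a/m\lesssim1+a/m$. Integration against $\bar\mu_j$ gives a supremum $\lesssim1$. Iterating proves (a).

For (b), the supremum after $r-2$ integrations is $\lesssim a:=1+M/m^{r-2}\le2m^2$. One more integration leaves a function $\phi$ with $\|\phi\|_\infty\lesssim a':=\sqrt{a/m}+a/m$ and $\|\phi\|_{L^1(\lambda)}\lesssim1$. Considering the cases $a\le m$ and $a>m$ separately,
$$\|\phi\|_{L^2(\lambda)}^2\lesssim\min\{a',a'^2\}\lesssim a/m.$$
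Also $a'\lesssim\sqrt a$. By (11), the last integral is $\lesssim\sqrt a/m$, which proves (b).

For (c), each $\bar\mu_j$ is an average of measures $\mu^e$. The term is therefore at most the supremum over $\mathbf e$ of the absolute integral of $\psi_{\mathbf e}$ against the $s$ differences. For fixed $\mathbf e$, apply the last bound in (11) $s$ times. The map $v\mapsto\pi_v$, and hence $e\mapsto\mu^e$, is $(2n/\gamma)$-Lipschitz into $\ell^1$. A net of polynomial size thus extends the bound to all $\mathbf e$, with additive error $m^{-s/2}/T$. Finally, flatness and Lemma A.1(c) give $\|\psi_{\mathbf e}\|_\infty\lesssim1$. ∎

### Proof of Lemma III.1

Suppose first that $m\rho^3<1$. Let $v$ be the sign vector of $P-Q$. Then
$$\|P-Q\|_1\le\|\tilde P-Q\|_1+v^\top(P-\tilde P).$$
The last term has mean zero, and variance at most $2^N/m$ by (10). Since $m^{-1/2}\le\rho$, Chebyshev's inequality proves this case. For the other case, put $\chi:=2^{N+2}$.

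**Step 1 (Pruning).** Start with $E=\mathcal Z^N$. Visit the nonempty proper subsets $S$ in order of nonincreasing size. At $S$, remove from the current $E$ the set
$$E_S:=\{z\in E:\ M\,P_E(\varphi(z)|z_S)>\Theta_{|S|}\}.$$
These sets are deterministic.

After this removal, $M\|P_E(\cdot|z_S)\|_\infty\le\Theta_{|S|}$ for every $z_S$. The same bound holds for all subsets of $E$. For the full index set it holds automatically, because $M\le\Theta_N$. We obtain three properties:

- The final $E$ satisfies the bound for every nonempty index set.
- Each $E_S$ satisfies it for every index set strictly containing $S$.
- Every nonzero entry of $P_{E_S}(\cdot|z_S)$ exceeds $\Theta_{|S|}/M$.

The third property holds because, given $z_S$ and a cell, the removal takes either all remaining points with those values or none of them.

**Step 2 (The removed mass is observable).** Fix $S$. By averaging, there is a deterministic $z_S$ for which $P_{E_S}(\cdot|z_S)$ has mass at least $\mu^{\otimes N}(E_S)$. The third property gives
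$$\|P_{E_S}(\cdot|z_S)\|^2\ge\Theta_{|S|}\,\mu^{\otimes N}(E_S).$$
Apply Lemma A.2 in the coordinates outside $S$, with reference vector zero. By the second property, we may use
$$\kappa=\sum_{S'\supsetneq S}m^{-|S'\setminus S|}\sqrt{\Theta_{|S'|}}=\sqrt{\Theta_{|S|}}\sum_{S'\supsetneq S}\rho^{|S'\setminus S|}\le\frac{\chi\rho}4\sqrt{\Theta_{|S|}}.$$
By nonnegativity, the inner product in that lemma is at most $V_S$. Hence, with probability at least $1-1/\chi$,
$$\mu^{\otimes N}(E_S)\le4V_S/\Theta_{|S|}+\chi^4\rho^2.$$
On the intersection of these $2^N-2$ events, the total removed mass satisfies
$$\vartheta:=\mu^{\otimes N}(E^c)\le\chi^5\eta/4. \tag{12}$$

**Step 3 (The remaining mass).** Apply Lemma A.2 to the final $E$. Here $\kappa=\rho\sum_{S\ne\emptyset}\rho^{|S|}\le\chi\rho^2/4$ and $\|Q\|^2\le b$. With probability at least $1-1/\chi$,
$$\|P_E-Q\|^2\le4U_E+2\chi^2\rho^2\sqrt b+\chi^4\rho^4.$$
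Since $\langle\tilde P_E,\tilde P'_E\rangle\le\langle\tilde P,\tilde P'\rangle$, expanding the two inner products gives
$$U_E\le U+b\big(\|\tilde P-\tilde P_E\|_1+\|\tilde P'-\tilde P'_E\|_1\big).$$
The sum in parentheses has mean $2\vartheta$. By Markov's inequality, it is at most $2\chi\vartheta$ with probability at least $1-1/\chi$.

All $2^N$ events hold together with probability at least $3/4$. On their intersection, (12) gives $\|P_E-Q\|^2\le3\chi^6(U_++b\eta)$. Also $\|P-P_E\|_1=\vartheta\le\sqrt\vartheta$. Therefore
$$\|P-Q\|_1\le\|P_E-Q\|+\sqrt\vartheta\le2\chi^3\sqrt{U_++b\eta}=\tau.\qquad∎$$

### Proof of Theorems III.1 and IV.1

**Step 1 (Parameter coverage).** Assumption II.1 implies $\mathbb Ee^{a^\top w}\le e^{\sigma^2\|a\|_2^2}$. For $\sigma\|a\|_2\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise, use $2a^\top w\le\sigma^2\|a\|_2^2+\|w\|_2^2/\sigma^2$.

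Let $\mathbf s:=\sum_{k\in\mathcal T_1}F_k^\top w_k$. Successive conditioning gives $\mathbb E\exp(a^\top\mathbf s-\sigma^2a^\top Aa)\le1$ for every $a\in\mathbb R^p$. As in [20], average over $a\sim\mathcal N(0,I/(2\sigma^2))$ and apply Markov's inequality. With probability at least $1-\beta/2$,
$$\mathbf s^\top(I+A)^{-1}\mathbf s\le2\sigma^2\big(\ln\det(I+A)+2\ln(2/\beta)\big).$$
If $A\succeq I$, then $\hat\alpha-\alpha^\star=A^{-1}\mathbf s$ and $A^{-1}\preceq2(I+A)^{-1}$, so $\alpha^\star\in\mathcal C$. If $A\not\succeq I$, the procedure returns all distributions.

**Step 2 (Validity).** Condition on the history before $\mathcal T_3$. This fixes $\varphi$ and $Q$ for every model and level. The residuals $r_k(\alpha^\star)=w_k$ in $\mathcal T_3$ are i.i.d.

By Lemma III.1 and Hoeffding's inequality, each median computed at $\alpha^\star$ falls below $\|P-Q\|_1$ with probability at most $e^{-K/8}$. By the choice of $K$, with probability at least $1-\beta/2$ none does. If also $\alpha^\star\in\mathcal C$, then $\bar\tau_\ell\ge\|P-Q\|_1$ for every model and level.

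Approximate a 1-Lipschitz function by its values at the cell centers of each level. The approximations at levels $\ell-1$ and $\ell$ differ by at most $h_\ell/2$. The last approximation has error at most $h_{\ell^\star}/2$. Kantorovich–Rubinstein duality gives
$$d_W(\Psi_\#\mu^{\otimes N},\hat{\mathbb P}_q)\le h_{\ell^\star}+\sum_{\ell=1}^{\ell^\star}h_\ell\bar\tau_\ell.$$
Lemma A.1(a) now proves (3).

**Step 3 (Predictable residual errors).** Assume from now on that the environment is regular. Condition on $\mathcal T_1$, with $\alpha^\star\in\mathcal C$, and fix an admissible model. Lemma A.1(b) gives $H\lesssim1$.

For $\alpha\in\mathcal C$, put $e_k:=F_k(\alpha^\star-\alpha)$ if $\operatorname{err}(k,x_k,d_k)\le\gamma$, and $e_k:=0$ otherwise. Then $e_k$ is $\mathcal F_k$-measurable and $|e_k|\le2\gamma$. Whenever the procedure selects this model, $r_k(\alpha)=w_k+e_k$ throughout $\mathcal T_2\cup\mathcal T_3$.

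It thus suffices to analyze the construction with residuals $w_k+e_k$, and then take a union bound over admissible models and levels.

**Step 4 (Accuracy of the center).** Take $\alpha=\hat\alpha$, and let $\bar\mu_0$ be the average of $\mu^{e_k}$ over $\mathcal T_2$. Apply Freedman's inequality to the real and imaginary parts of $e^{\mathrm i\xi^\top g}$, for $g=g_1,g_2$. The modulus of each Fourier sum is $(2\pi/\gamma)$-periodic in every coordinate of $\xi$. Its Lipschitz constant is $\lesssim1$, by Lemma A.1(b). A net of polynomial size gives, with high probability,
$$\|\hat\mu_0-\bar\mu_0\|_*\lesssim T^{-1/2}.$$
The objective in (5) is therefore $\lesssim1$ at $\bar\mu_0$, and hence at $\check\mu$. Thus
$$\|\check\mu\|_\infty\lesssim\gamma^n,\qquad\|\check\mu\|_2+\|\bar\mu_0\|_2\lesssim\gamma^{n/2},\qquad\|\check\mu-\bar\mu_0\|_*\lesssim T^{-1/2}. \tag{13}$$

Write $\hat{\mathbb P}_q-\Psi_\#\bar\mu_0^{\otimes N}$ as a telescoping sum. Its $j$th term has $\check\mu$ before position $j$, the difference $\check\mu-\bar\mu_0$ in position $j$, and $\bar\mu_0$ afterward. Convolution with a probability vector does not increase the $\ell^2$ norm. Each map $G_i$ increases it by a factor of at most $\sqrt D$.

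For $j\ge2$, the law of $G_j(y_{j-1})$ has $\ell^2$ norm at most $\sqrt D\|\check\mu\|_2$. By Plancherel's identity, convolution with $\check\mu-\bar\mu_0$ multiplies this by at most $\|\check\mu-\bar\mu_0\|_*$.

For $j=1$, the signed law of $y_2$ is $\big(g_{2\#}(\check\mu-\bar\mu_0)\big)*\bar\mu_0$. Its $\ell^2$ norm is at most $\|\check\mu-\bar\mu_0\|_*\|\bar\mu_0\|_2$. Summing the terms,
$$\|\hat{\mathbb P}_q-\Psi_\#\bar\mu_0^{\otimes N}\|_2\lesssim\gamma^{n/2}T^{-1/2}. \tag{14}$$

Both laws are supported on at most $(H/\gamma)^n$ grid points in a cube of side $H$. Their $\ell^1$ and Wasserstein distances are therefore $\lesssim T^{-1/2}$.

For $|e|,|e'|\le2\gamma$, using the same $w$ couples $\mu^e$ and $\mu^{e'}$ within distance $6\gamma$. By Lemma A.1(b), the corresponding outputs of $\Psi$ are within $9\Lambda\gamma$. Hence $d_W(\Psi_\#\bar\mu_0^{\otimes N},\Psi_\#\mu^{\otimes N})\le9\Lambda\gamma$. With Lemma A.1(a), this gives
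$$d_W(\mathbb P_q,\hat{\mathbb P}_q)\lesssim T^{-1/2}+\gamma. \tag{15}$$

**Step 5 (Bias at one level).** Condition also on $\mathcal T_2$, with (13) in force. Fix a level with cell side $h$, and put $\delta:=T^{-1/2}+\gamma/h$. For shifts $\mathbf e=(\mathbf e_1,\dots,\mathbf e_N)$ of size at most $2\gamma$, let $P_{\mathbf e}:=\varphi_\#\bigotimes_j\mu^{\mathbf e_j}$.

For each $\mathbf e$, the output of $\Psi$ has point masses at most $(B+2)\gamma^n$, because its last step is a convolution. Under the coupling of Step 4, two outputs fall in different cells only if both lie within $9\Lambda\gamma$ of a cell boundary. Each cell contains $\lesssim(h/\gamma)^{n-1}$ such grid points. Since $Mh^n=H^n\lesssim1$,
$$\|P_{\mathbf e}-P_{\mathbf e'}\|\le M\|P_{\mathbf e}-P_{\mathbf e'}\|_\infty\lesssim Mh^{n-1}\gamma\lesssim\gamma/h.$$
The vector $\varphi_\#\bar\mu_0^{\otimes N}$ is an average of vectors $P_{\mathbf e'}$. Each cell has $(h/\gamma)^n$ grid points, so (14) and the Cauchy–Schwarz inequality give $\|Q-\varphi_\#\bar\mu_0^{\otimes N}\|\lesssim T^{-1/2}$. Also $\|\hat{\mathbb P}_q\|_\infty\le\|\check\mu\|_\infty$. Consequently,
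$$\sup_{\mathbf e}\|P_{\mathbf e}-Q\|\lesssim\delta,\qquad b\lesssim1. \tag{16}$$

**Step 6 (Size of the certificate).** Fix $\alpha\in\mathcal C$ and a round. With the other coordinates fixed, $z_j\mapsto\Psi(z)$ is at most $D^{N-1}$-to-one. For every cell $c$,
$$\int M\mathbf 1\{\varphi(z)=c\}\,\lambda(dz_j)\le MD^{N-1}h^n\lesssim1.$$
Thus $M\mathbf 1\{\varphi(z)=c\}$ and $M\mathbf 1\{\varphi(z)=\varphi(z')\}$ are flat. They remain flat when some variables are frozen. All bounds below hold with high probability.

*Case $m\rho^3<1$.* Here $M/m^N=(m\rho^3)^N\rho^N\le\rho^2$, because $N\ge2$. Expand $\hat\mu_j=\bar\mu_j+\Delta_j$, and apply Lemma A.3(b) and (c) to each cell. This gives
$$M\big\|\tilde P-\varphi_\#(\bar\mu_1\otimes\dots\otimes\bar\mu_N)\big\|_\infty\lesssim\rho.$$
By (16), $\|\tilde P-Q\|_1\lesssim\rho+\delta$.

*Case $m\rho^3\ge1$.* Let $j=|S|$, so $1\le j\le N-1$. Lemma A.3(a) and a union bound over $z_S$ give $V_S\lesssim1+M/m^{2(N-j)}$. Since $\Theta_j\ge\Theta_1=m^2\rho^4\ge\rho^{-2}$,
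$$V_S/\Theta_j\lesssim\rho^2+\rho^{4N-2j-2}\le2\rho^2.$$
Hence $\eta\lesssim\rho^2$.

Next, $U=\psi(\hat\mu_1,\dots,\hat\mu_{2N})$, where
$$\psi(z,z'):=M\mathbf 1\{\varphi(z)=\varphi(z')\}-MQ(\varphi(z))-MQ(\varphi(z'))+\|Q\|^2.$$
This function is flat by (16). Expand $\hat\mu_j=\bar\mu_j+\Delta_j$ and group the terms by the number of differences.

- The term without differences is $\lesssim\delta^2$, by (16).
- In a term with one difference, $\psi_{\mathbf e}$ has the form $z_j\mapsto\langle P_{\mathbf e}(\cdot|z_j)-Q,P_{\mathbf e'}-Q\rangle$. Since $N\ge2$, at least one coordinate is integrated in $P_{\mathbf e}(\cdot|z_j)$, so its norm is $\lesssim1$ by flatness. Thus $\|\psi_{\mathbf e}\|_\infty\lesssim\delta$, and Lemma A.3(c) shows that the term is $\lesssim\delta/\sqrt m$.
- Every other term is $\lesssim1/m+\sqrt{M/m^{2N}}\le2\rho^2$, by Lemma A.3(b) and (c).

It follows that $|U|\lesssim(\rho+\delta)^2$. In both cases, $\tau\lesssim\rho+\gamma/h$.

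To make this uniform in $\alpha$, parameterize $\mathcal C$ affinely by the Euclidean unit ball. Each $e_k$ is $\gamma$-Lipschitz in that parameter. Hence $U$, $V_S$ and $\|\tilde P-Q\|_1$ have Lipschitz constants polynomial in $T$. A net of polynomial size extends their bounds to all of $\mathcal C$. A union bound over rounds gives
$$\bar\tau_\ell\lesssim2^{n\ell/(4N)}m^{-1/2}+\gamma/h_\ell.$$

**Step 7 (Summing the levels).** We have $2^{\ell^\star}\le m^{2N/n}$, so $\ell^\star\lesssim1$. By maximality, $h_{\ell^\star}\le2\max\{\gamma,Hm^{-2N/n}\}$. Substituting into (7),
$$\hat\epsilon_q\lesssim\gamma+m^{-2N/n}+m^{-1/2}\max_{0\le\ell\le\ell^\star}2^{\ell(n/(4N)-1)}.$$
The last term is at most $m^{-1/2}$ if $n\le4N$, and at most $m^{-2N/n}$ otherwise. Finally, $1/m\lesssim1/T$ and $\gamma\le2\max\{T^{-1/2},\zeta_q\}$. Together with (15), this proves both size bounds.

Choose $C$ so that the high-probability events of Steps 4–6 fail with total probability at most $1/T$. Step 1 contributes a further $\beta/2$ only when $f$ is unknown. ∎

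### Proof of Theorem III.2

Write $\mathbb P_q(\mathbb W)$ to display the dependence on the disturbance law. If two experiments share their first state, their auxiliary randomness and their $T$ disturbances, they produce the same set $\mathcal P_q$. We prove the lower bounds $T^{-2N/n}$ and $T^{-1/2}$ separately.

**Step 1 (Hidden atoms).** Suppose $\mathbb P$ has density at most $B$, and $\mathbb P'$ has at most $s$ atoms. Cubes of side $(2Bs)^{-1/n}$ centered at those atoms have total $\mathbb P$-mass at most $1/2$. Hence
$$d_W(\mathbb P,\mathbb P')\ge\tfrac14(2Bs)^{-1/n}. \tag{17}$$

Draw $v_1,\dots,v_{T'}$ independently from $\mathbb W_0$, where $T'=\lceil C_1T^2\rceil$. Let $\bar v$ be their mean, which is almost surely nonzero. Define
$$\mathbb W':=\frac{1-\vartheta}{T'}\sum_i\delta_{v_i}+\vartheta\,\delta_{-\sigma\bar v/(2\|\bar v\|_2)},\qquad\vartheta:=\frac{\|\bar v\|_2}{\|\bar v\|_2+\sigma/2}.$$
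This law has mean zero, and $\mathbb E\vartheta\le2/\sqrt{T'}$. By the law of large numbers and $e^{1/4}<2$, it belongs to $\mathcal W_\sigma$ with probability tending to one.

Generate $T$ samples from $\mathbb W'$ by choosing uniform indices and replacing each chosen atom by the extra atom with probability $\vartheta$. Generate a second sequence from the same indices, without replacements, using a fresh draw from $\mathbb W_0$ whenever an index repeats. Unconditionally, the second sequence is i.i.d. with law $\mathbb W_0$. The two sequences differ with probability at most
$$T^2/(2T')+2T/\sqrt{T'},$$
which is below $\upsilon/2$ for large $C_1$.

For large $T$, it follows that with probability at least $1-2\beta-\upsilon$, the set computed under $\mathbb W_0$ contains both $\mathbb P_q(\mathbb W_0)$ and $\mathbb P_q(\mathbb W')$. The first has a bounded density, because it is a convolution with $\mathbb W_0$. The second has at most $(T'+1)^N$ atoms. By (17), their distance is at least $cT^{-2N/n}$.

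**Step 2 (A direction of first-order change).** For a bounded Lipschitz $\phi$, define under $\mathbb W_0$
$$\psi_\phi(v):=\sum_{j=1}^N\mathbb E[\phi(X_N)\mid w'_j=v].$$
We claim that some $\psi_\phi$ is not almost surely affine.

We first find bounded Lipschitz $\phi_i\ge0$ with $\mathbb E\phi_i(X_N)=1$, and sets $O_i$ with $\mathbb W_0(O_i)\to0$, such that $\phi_i(X_N)>0$ almost surely forces some $w'_j\in O_i$.

- If $\mathbb W_0$ has unbounded support, so does $X_N$. Assumption II.2 gives $|X_N|\le C(1+\max_j|w'_j|)$. Take $\phi_i(x)$ proportional to $\min\{1,(|x|-i)_+\}$, and $O_i=\{|v|>i/C-1\}$.
- Otherwise, let $s_X$ and $s_w$ be the essential suprema of the first coordinates of $X_N$ and $w'_N$. Take $\phi_i(x)$ proportional to $\min\{1,(x_1-s_X+1/i)_+\}$, and $O_i=\{v_1>s_w-1/i\}$. The variable $X_N-w'_N$ is independent of $w'_N$, so its first coordinate has essential supremum $s_X-s_w$. This gives the required implication. The density of $\mathbb W_0$ gives $\mathbb W_0(O_i)\to0$.

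In either case, $\|\psi_{\phi_i}\|_{L^1(\mathbb W_0)}=N$ and $\int_{O_i}\psi_{\phi_i}\,d\mathbb W_0\ge1$. If all $\psi_{\phi_i}$ were affine, equivalence of norms in finite dimension would bound their $L^2(\mathbb W_0)$ norms. The Cauchy–Schwarz inequality would then give $1\le C\,\mathbb W_0(O_i)^{1/2}\to0$. This contradiction proves the claim.

**Step 3 (Two nearby laws).** Fix such a $\phi$. By the Hahn–Banach theorem in $L^1(\mathbb W_0)$, there is $g$ with $|g|\le1$ that is orthogonal to all affine functions and satisfies $\int g\psi_\phi\,d\mathbb W_0\ne0$. For small $u>0$, the law $\mathbb W_u:=(1+ug)\mathbb W_0$ belongs to $\mathcal W_\sigma$.

The function $u\mapsto\int\phi\,d\mathbb P_q(\mathbb W_u)$ is a polynomial with derivative $\int g\psi_\phi\,d\mathbb W_0$ at zero. Hence $d_W(\mathbb P_q(\mathbb W_u),\mathbb P_q(\mathbb W_0))\ge cu$ for small $u$.

The $\chi^2$-divergence of $\mathbb W_u^{\otimes T}$ from $\mathbb W_0^{\otimes T}$ is at most $(1+u^2)^T-1$. Take $u=c'T^{-1/2}$, with $c'$ so small that the total variation distance is at most $\upsilon$. Under $\mathbb W_0$, the set then contains both laws with probability at least $1-2\beta-\upsilon$.

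Use Step 1 when $n\ge4N$, and this step otherwise. ∎

### Proof of Remarks III.1 and III.2

For Remark III.1, fix $T$ and convolve $\mathbb W'$ from Step 1 above with the uniform law on a centered cube of side $\varsigma$. The resulting law has a bounded density, and $\mathbb P_q(\mathbb W')$ moves by at most $\Lambda\varsigma$. The coupling now compares it with $\mathbb W_0$ smoothed in the same way. As $\varsigma\to0$, the smoothed $\mathbb W_0$ converges to $\mathbb W_0$ in total variation. Membership in $\mathcal W_\sigma$ is retained with probability tending to one, because its defining inequality is strict. The lower bound follows for sufficiently small $\varsigma$.

For Remark III.2, the choice $f\equiv0$ gives $\mathbb P_q=\mathbb W$, so Theorem III.2 with $N=1$ applies. In the second example, apply the construction of Step 1 to the component $\mathbb W_1$ only. The alternative $N$-step law puts mass at least $(N+1)2^{-N}$ on a set of at most $T'+2$ points that includes the origin. The true $N$-step law is $2^{-N}\delta_0$ plus a measure with bounded density. For small $c$, it gives mass at most $(N/2+1)2^{-N}$ to the $cT^{-2/n}$-neighborhood of that set. The distance between the two laws is therefore at least $cN2^{-N-1}T^{-2/n}$. ∎

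## References

[1] D. Li, D. Fooladivanda, and S. Martínez, "Online learning of parameterized uncertain dynamical environments with finite-sample guarantees," arXiv:2009.02390, 2020.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, 2018.

[3] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Related Fields*, 2015.

[4] J. Niles-Weed and Q. Berthet, "Minimax estimation of smooth densities in Wasserstein distance," arXiv:1902.01778, 2019.

[5] D. Boskos, J. Cortés, and S. Martínez, "Data-driven ambiguity sets with probabilistic guarantees for dynamic processes," arXiv:1909.11194, 2019.

[6] F. Micheli, T. Summers, and J. Lygeros, "Data-driven distributionally robust MPC for systems with uncertain dynamics," arXiv:2209.08869, 2022.

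[7] I. Gracia, Q. H. Ho, L. Laurenti, and M. Lahijanian, "Provably safe motion planning under unknown disturbances," arXiv:2605.26625, 2026.

[8] L. Aolaritei, N. Lanzetti, H. Chen, and F. Dörfler, "Distributional uncertainty propagation via optimal transport," arXiv:2205.00343, 2022.

[9] E. Figueiredo, S. Adams, P. Mohajerin Esfahani, and L. Laurenti, "Efficient uncertainty propagation with guarantees in Wasserstein distance," arXiv:2506.08689, 2025.

[10] E. Figueiredo, A. Banse, Q. H. Ho, R. Jungers, M. Lahijanian, and L. Laurenti, "Learn-to-propagate: Distributionally robust motion planning for nonlinear uncertain systems," arXiv:2611.13863, 2026.

[11] L. M. Chaouach, T. Oomen, and D. Boskos, "Structured ambiguity sets for distributionally robust optimization," arXiv preprint, 2023.

[12] E. W. Frees, "Estimating densities of functions of observations," *J. Amer. Statist. Assoc.*, 1994.

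[13] C. Chesneau, F. Comte, and F. Navarro, "Fast nonparametric estimation for convolutions of densities," *Canad. J. Statist.*, 2013.

[14] U. U. Müller, A. Schick, and W. Wefelmeyer, "Efficient prediction for linear and nonlinear autoregressive models," *Ann. Statist.*, 2006.

[15] J. Kuntz, F. R. Crucinio, and A. M. Johansen, "Product-form estimators: Exploiting independence to scale up Monte Carlo," *Stat. Comput.*, 2022.

[16] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, 2006.

[17] N. Deo and T. Randrianarisoa, "On adaptive confidence sets for the Wasserstein distances," *Bernoulli*, 2023.

[18] K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld, "Sublinear time algorithms for Earth Mover's Distance," *Theory Comput. Syst.*, 2011.

[19] S. Janson and A. Ruciński, "The deletion method for upper tail estimates," *Combinatorica*, 2004.

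[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, 2011.

[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
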